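# Tight Coreset Sizes for the Geometric Median and Power Means in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning methods evaluate the sum of Euclidean distances from a dataset to a variable center. A coreset is a reweighted subset that preserves this sum for all centers up to a factor $1\pm\varepsilon$. Its optimal size in $\mathbb R^d$ has been known, up to logarithmic factors, for constant $d$ and for $d\ge\varepsilon^{-2}$, with a polynomial gap in between. We determine it up to absolute constants for all $d$ and $\varepsilon$. With $L=\log(1/\varepsilon)$, the size is $\Theta(\varepsilon^{-d/(d+1)})$ for $d\le L$, it is $\Theta\big(\varepsilon^{-1}\sqrt{(d/L)\log(2d/L)}\big)$ for $L\le d\le\varepsilon^{-2}$, and it is $\Theta(\varepsilon^{-2})$ beyond. We further give the tight size for sums of $z$-th powers of distances, for every $z>0$ that is not an even integer. Both bounds are proved on the hypersphere, where relative errors become additive. The upper bound rests on a locality theorem for kernel matrices, and the lower bound holds even if negative weights are allowed.

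## 1 Introduction

Robust aggregation, facility location and the center updates of $k$-median clustering all minimize a sum of distances to a single center. The minimizer is the geometric median, and for $z$-th powers of the distances it is called a power mean. On large datasets one would like to replace the sum by a much shorter one that is accurate for every center. Cohen-Addad et al. (2021) showed that $\tilde O(\varepsilon^{-2})$ weighted input points suffice for relative error $\varepsilon$, and $\Omega(\varepsilon^{-2})$ are needed once the dimension $d$ reaches $\varepsilon^{-2}$ (Cohen-Addad et al., 2022). For unrestricted dimension, the size is now known up to polylogarithmic factors for any number of centers (Hu et al., 2026). Huang et al. (2023, Question 1) asked for the tight size in smaller dimensions. For one center they proved the bound $\tilde O(\sqrt d/\varepsilon)$, and on the line they nearly matched the $\Omega(\varepsilon^{-1/2})$ bound of Baker et al. (2020). Afshani and Schwiegelshohn (2024) then obtained $\tilde\Theta(\varepsilon^{-d/(d+1)})$ for the median in constant dimension. To our knowledge these remain the best bounds; see also the overview by Carmel et al. (2026). At $d=1/\varepsilon$, for example, they leave the size anywhere between about $\varepsilon^{-1}$ and $\varepsilon^{-3/2}$.

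We settle the question for one center, with no logarithmic loss and no hidden dependence on $d$. For every $z>0$ that is not an even integer, the best relative error that $n$ weighted input points can guarantee is

$$
\Theta_z\!\left(\frac{\sqrt{\min(n,d)}}{n\,J^{z/2}}\right),\qquad\text{where } J=\min\Big\{j\ge1:\binom{j+d}{d}\ge n^2\Big\}.
$$

We first show that the problem is equivalent to an additive approximation problem on the hypersphere. There we prove the upper bound by discrepancy methods and the lower bound by counting. We then translate the result into explicit coreset sizes and discuss what they imply for data reduction.

## 2 Power Sums on the Hypersphere

Fix $z>0$, not an even integer. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $z$. Logarithms are natural, and $\mathbb S^d$ is the unit sphere in $\mathbb R^{d+1}$.

**Definition 1 (Coreset).** Let $P\subset\mathbb R^d$ be finite with weights $w_p>0$, and let $\operatorname{cost}_w(c)=\sum_p w_p\|p-c\|^z$. An *$\varepsilon$-coreset of size $n$* is a choice of weights $w'_p\ge0$, at most $n$ of them nonzero, such that
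$$
|\operatorname{cost}_{w'}(c)-\operatorname{cost}_w(c)|\le\varepsilon\operatorname{cost}_w(c)\quad\text{for all }c\in\mathbb R^d .
$$
We write $e(n,d)$ for the infimum of all $\varepsilon$ for which every input has such a coreset.

**Definition 2 (Spherical Error).** For a finitely supported signed measure $\mu$ on $\mathbb S^d$, let $U_\mu(y)=\int\|x-y\|^z\,d\mu(x)$. We set
$$
\hat e(n,d)=\sup_\mu\,\inf_\nu\,\max_{y\in\mathbb S^d}|U_\mu(y)-U_\nu(y)| ,
$$
where $\mu$ is a finitely supported probability measure and $\nu\ge0$ is supported on at most $n$ atoms of $\mu$.

The two quantities are linked by the inverse stereographic projection $\hat x=(2x,\,1-\|x\|^2)/(1+\|x\|^2)$. It satisfies the classical identity

$$
\|x-y\|=\lambda(x)\lambda(y)\,\|\hat x-\hat y\|,\qquad \lambda(x)=\sqrt{(1+\|x\|^2)/2}, \tag{1}
$$

which is stated for arbitrary dimension and scale by Thordsen and Schubert (2024). One factor in (1) can be absorbed into the weight of a data point. The other is common to all terms of the cost.

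**Theorem 1 (Euclidean-Spherical Equivalence).** *For all $n,d\ge1$ we have $e(n,d)\asymp\hat e(n,d)$.*

*Proof.* Let $P$ have at least two points. Normalize the total weight to $1$, move a minimizer of the cost to the origin, and scale so that $\operatorname{cost}_w(0)=1$. Then $W:=\sum_pw_p\lambda(p)^z\lesssim1$. We also have $\operatorname{cost}_w(c)\ge1$ and $\|c\|^z\le2^z(\operatorname{cost}_w(c)+1)$, so $\lambda(c)^z\lesssim\operatorname{cost}_w(c)$. Put $\mu(\hat p)=w_p\lambda(p)^z/W$. Given $\nu$ as in Definition 2, put $w'_p=W\nu(\hat p)/\lambda(p)^z$. By (1),
$$
\operatorname{cost}_{w'}(c)-\operatorname{cost}_w(c)=W\lambda(c)^z\,\big(U_\nu(\hat c)-U_\mu(\hat c)\big),
$$
which gives $e\lesssim\hat e$.

Conversely, rotate a given $\mu$ so that $(0,\dots,0,-1)$ is not an atom, and pull it back with weights $w_p=\mu(\hat p)/\lambda(p)^z$. By (1), an $\varepsilon$-coreset yields a measure $\nu$ with $|U_\nu-U_\mu|\le\varepsilon U_\mu\le2^z\varepsilon$ away from that pole. By continuity this also holds at the pole. ∎

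On the sphere, the power of the distance is a series in $t=\langle x,y\rangle$:

$$
\|x-y\|^z=(2-2t)^{z/2}=\sum_{j\ge0}a_jt^j,\qquad \frac{a_{j+1}}{a_j}=\frac{j-z/2}{j+1},\qquad b_j:=|a_j|\asymp(1+j)^{-1-z/2}. \tag{2}
$$

All $a_j$ with $j>z/2$ have the same sign, which we call $\varsigma$. As in Karnin and Liberty (2019), we use the tensor features $\varphi(x)=(\sqrt{b_j}\,x^{\otimes j})_{j\ge0}$. If $\mathsf S$ multiplies the $j$-th component by the sign of $a_j$, then

$$
\|x-y\|^z=\langle\varphi(x),\mathsf S\varphi(y)\rangle,\qquad\|\varphi(x)\|\lesssim1. \tag{3}
$$

For even integers $z$ the series is finite, and Carathéodory's theorem gives exact coresets whose size depends only on $d$ and $z$. This is why we exclude them.

**Definition 3 (Critical Degree).** Let $B(j)=\binom{j+d}{d}$. For real $n\ge1$, the *critical degree* $J(n)=J(n,d)$ is the least integer $j\ge1$ with $B(j)\ge n^2$.

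The first factor of $B(j)=\prod_{i=1}^d(1+j/i)$ shows that $B(3j)\ge2B(j)$ for $j\ge1$. Hence

$$
J(n)\le J(2n)\le9J(n). \tag{4}
$$

## 3 Small Coresets on the Hypersphere

We reduce the support repeatedly with a partial coloring, as is done for zonoids (Matoušek, 1996; Siegel, 2023). Related halving schemes are used for kernel density estimates (Phillips and Tai, 2020; Bozzai and Rothvoss, 2023). Linear constraints on the coloring almost cancel the terms of (2) up to a degree of order $J$. The rest has amplitude $h^z$ and varies at the length scale $h\approx J^{-1/2}$. Chaining then bounds the error on one cap of radius $h$ by $O(\sqrt d\,h^z)$.

The difficulty is that in high dimension the sphere contains far more such caps than there are data points. The next theorem shows that only caps near the data matter. This is not a pointwise property of the kernel, since the many distant points can together outweigh the near ones. It becomes true after a small fraction of all directions has been removed.

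**Theorem 2 (Locality).** *Let $\gamma>0$, and let both $K(t)$ and $(1+\gamma-t)K(t)$ be positive semidefinite kernels on $\mathbb S^d$. Let $X=\{x_1,\dots,x_N\}\subset\mathbb S^d$ and $0<\delta<1/2$. There is a subspace $F\subset\mathbb R^N$ of codimension at most $2\delta N$ such that, for all $g\in F$ and $y\in\mathbb S^d$,*
$$
\Big(\sum_ig_iK(\langle x_i,y\rangle)\Big)^2\le\frac{72\,K(1)^2}{\delta}\cdot\frac{\|g\|^2}{1+\operatorname{dist}(y,X)^2/\gamma}.
$$

*Proof.* We add an arbitrary distribution of queries to the data and clip the large eigenvalues of the joint kernel matrix. The hypothesis bounds the commutators of the clipped matrix with the coordinate functions. This forces its entries to be concentrated on nearby pairs. The minimax theorem then removes the distribution. The details are in the Appendix. ∎

By (2), the tail $\sum_{j\ge q}b_jt^j$ satisfies the hypothesis with $\gamma=(2+z)/q$ whenever $q>z$.

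**Theorem 3 (Upper Bound).** *For all $n,d\ge1$,*
$$
\hat e(n,d)\lesssim\frac{\sqrt{\min(n,d)}}{n\,J(n,d)^{z/2}}.
$$

*Proof.* We take a Gaussian vector in a subspace that annihilates the low spherical harmonics and satisfies Theorem 2. The probabilities of a large error on the individual caps then sum to a small fraction of the number of points. This suffices for a partial coloring, which removes a constant fraction of the points. The errors of successive rounds form a geometric series. The Appendix carries out each step. ∎

## 4 Hard Instances on the Hypersphere

For rapidly decaying kernels, Phillips and Tai (2020) obtain a factor $\sqrt d$ from many simplices placed so far apart that they do not interact. We also use many small groups of $d$ directions. However, distances do not decay, so the weights in one group could compensate for errors in another. We therefore do not analyze a single instance. We show that there are too few sparse sums to approximate an exponentially large family of instances.

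**Theorem 4 (Lower Bound).** *For all $n,d\ge1$,*
$$
\hat e(n,d)\gtrsim\frac{\sqrt{\min(n,d)}}{n\,J(n,d)^{z/2}}.
$$
*This remains true if $\nu$ may have negative weights.*

*Proof.* We place finite differences along the axes of random tangent frames and give each a sign. For a constant fraction of the sign vectors, the resulting sum is large, on average over the frames, in the directions given by the signs. If all these sums had sparse approximations, two nearly opposite sign vectors would have nearly equal sums. That contradicts a Hölder estimate. The complete argument is in the Appendix. ∎

**Corollary 5 (Optimal Error).** *For all $n,d\ge1$,*
$$
e(n,d)\asymp\frac{\sqrt{\min(n,d)}}{n\,J(n,d)^{z/2}}.
$$
*The same holds if the inputs are restricted to unweighted sets.*

*Proof.* The first claim combines Theorems 1, 3 and 4. For the second, fix a weighted input with at least two points, so that its cost is at least a positive multiple of $1+\|c\|^z$. Replace each $p$ by $\lfloor Tw_p\rfloor$ distinct points within distance $1/T$, each of weight $1/T$. An $\varepsilon$-coreset of this set has total weight at most $(1+\varepsilon)\sum_pw_p$, as one sees by letting $c\to\infty$. Moving the points back changes all costs by $o(1)(1+\|c\|^z)$ as $T\to\infty$. We obtain an $(\varepsilon+o(1))$-coreset of the original input that is no larger. ∎

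## 5 Choice of the Coreset Size

In applications one prescribes $\varepsilon$ and needs the least size $n^*(d,\varepsilon)$ that suffices for every input. The standard bounds $(a/b)^b\le\binom ab\le(ea/b)^b$ give, for $n\ge2$,

$$
J(n,d)\asymp
\begin{cases}
d\,n^{2/d}, & d\le\log n,\\[1mm]
1+\dfrac{\log n}{\log(2d/\log n)}, & d\ge\log n.
\end{cases} \tag{5}
$$

Both expressions are of order $d$ when $d\asymp\log n$.

**Corollary 6 (Optimal Size).** *Let $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$. Then*
$$
n^*(d,\varepsilon)\asymp
\begin{cases}
d^{(1-z)/2}\,\varepsilon^{-d/(d+z)}, & d\le L,\\[1mm]
\dfrac{\sqrt d}{\varepsilon}\left(\dfrac{\log(2d/L)}{L}\right)^{z/2}, & L\le d\le\varepsilon^{-2},\\[3mm]
\varepsilon^{-2}, & d\ge\varepsilon^{-2}.
\end{cases}
$$

*Proof.* Let $f(n)$ be the right-hand side of Corollary 5, and let $n_0$ be the claimed size. Since $\sqrt n\,f(n)$ is nonincreasing, it suffices to check that $f(n_0)\asymp\varepsilon$. We may assume that $\varepsilon$ is small in terms of $z$, since otherwise both sides are of order $1$.

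In the first two cases, $\log n_0\asymp L$ and $n_0\gtrsim d$. In the first, (5) gives $f(n_0)\asymp d^{(1-z)/2}n_0^{-(d+z)/d}\asymp\varepsilon$, because $d^{1/d}\asymp1$. In the second, (5) gives $J(n_0)\asymp L/\log(2d/L)$, and again $f(n_0)\asymp\varepsilon$. In the third, $n_0\le d$ and $J(n_0)\le3$, so $f(n_0)\asymp n_0^{-1/2}=\varepsilon$. ∎

## 6 Relevance to Machine Learning

For the geometric median, Corollary 6 locates two thresholds. Coresets of size $O(1/\varepsilon)$ exist for all inputs exactly when $d=O(\log(1/\varepsilon))$. In that range the constant-dimensional rate holds with an absolute constant, although partitioning arguments typically cost a factor exponential in $d$. The sampling rate $\varepsilon^{-2}$ can be improved by more than a constant factor exactly when $d=o(\varepsilon^{-2})$. Between the thresholds, the size is $\Theta(\sqrt d/\varepsilon)$ whenever $d$ is at least a fixed power of $1/\varepsilon$. At $d=1/\varepsilon$ it is therefore $\Theta(\varepsilon^{-3/2})$.

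Since the guarantee holds for every center, one coreset also serves all constrained versions of the problem and all nonnegative regularizers. Applying it twice shows that the average distance between two clusters, as used in average linkage, is preserved up to $(1\pm\varepsilon)^2$ when both clusters are replaced by coresets.

Our upper bound is an existence statement. The convex set used for the partial coloring has exponentially many constraints in $d$, and we do not claim a running time polynomial in $d$. The lower bound concerns selections from the input, as in the definition of Huang et al. (2023), and does not cover summaries made of synthetic points.

## 7 Conclusion

We have determined the optimal coreset size for the geometric median, and for every power mean whose exponent is not an even integer, in all dimensions and at all accuracies. The bounds match up to factors that depend only on the exponent. On the hypersphere, the error is governed by a single parameter, the critical degree, which accounts for both previously studied regimes and for the transition between them. The locality theorem uses only a positivity condition on the kernel and may apply to other sparse approximation problems.

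## A Appendix

Throughout, $\alpha=\min(z,1)/4$. We use five standard facts.

**(F1) Partial coloring** (Rothvoss, 2014, Theorem 8 and Lemma 9). There are absolute constants $\delta_0\in(0,1)$ and $N_0$ with the following property. Let $N\ge N_0$, and let $H\subset\mathbb R^N$ be a subspace of codimension at most $\delta_0N$. Every closed symmetric convex subset of $H$ with Gaussian measure at least $e^{-\delta_0N}$ in $H$ contains a point of $[-1,1]^N$ with at least $\delta_0N$ coordinates equal to $\pm1$.

**(F2) Gaussian correlation** (Royen, 2014). The centered Gaussian measure of a finite intersection of closed symmetric convex sets is at least the product of their measures.

**(F3) Concentration** (Ledoux, 2001). For a bounded centered Gaussian process with variances at most $\sigma^2$, the supremum of the absolute values exceeds its mean by $u$ with probability at most $e^{-u^2/2\sigma^2}$. Two subsets of $\{\pm1\}^N$ of density at least $p$ are within Hamming distance $\sqrt{2N\log(1/p)}$ of each other.

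**(F4) Chaining.** Let $Z_v=\langle g,w_v\rangle$, where $g$ is a standard Gaussian or uniform sign vector, $v$ ranges over a subset of the unit ball of $\mathbb R^D$, and $\|w_v-w_{v'}\|\le\|v-v'\|^\alpha$. Then
$$
\mathbb E\sup_{v\ne v'}\frac{|Z_v-Z_{v'}|^2}{\|v-v'\|^{\alpha}}\lesssim D .
$$
To see this, take $2^{-l}$-nets of size at most $(3\cdot2^l)^D$ for $l\ge0$. Let $\xi_l$ be the largest increment between points of nets $l$ and $l+1$ at distance at most $4\cdot2^{-l}$. The subgaussian maximal inequality gives $\|\xi_l\|_{L^2}\lesssim2^{-l\alpha}\sqrt{D(l+1)}$. If $2^{-l}<\|v-v'\|\le2^{1-l}$, then $|Z_v-Z_{v'}|\le3\sum_{i\ge l}\xi_i$. So the square root of the supremum is at most $3\sum_i2^{i\alpha/2}\xi_i$.

**(F5) Spherical harmonics** (Schoenberg, 1942). Let $P_\ell$ be the Gegenbauer polynomials of $\mathbb S^d$ with $P_\ell(1)=1$. They are positive semidefinite kernels, and $t^j=\sum_{\ell\le j}c_{j\ell}P_\ell(t)$ with $c_{j\ell}\ge0$. Their differential equation gives
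$$
P_\ell^{(m)}(1)=\prod_{i=0}^{m-1}\frac{(\ell-i)(\ell+i+d-1)}{d+2i}\ \ge0 .
$$
The polynomials of degree less than $k$ on $\mathbb S^d$ form a space of dimension at most $2B(k-1)$.

### Proof of Theorem 2

Write $\kappa(y)=(K(\langle x_i,y\rangle))_{i\le N}$ and $D(y)=1+\operatorname{dist}(y,X)^2/\gamma$. Let $\pi$ be a finitely supported probability measure on $\mathbb S^d$. Form a list of points $p_s$ with weights $w_s$. It consists of the $x_i$, with weight $1$, and the atoms $y$ of $\pi$, with weight $N\pi(y)$. Put
$$
G_{ss'}=\sqrt{w_sw_{s'}}\,K(\langle p_s,p_{s'}\rangle)/\tau,\qquad\tau=2K(1)/\delta ,
$$
where we may assume $K(1)>0$. Then $G\succeq0$ and $\operatorname{tr}G=\delta N$. Let $C=f(G)$ for $f(\lambda)=\min(\lambda,1)$. We have
$$
\operatorname{rank}(G-C)\le\delta N,\qquad\|C\|_F^2\le\delta N. \tag{6}
$$

For $l\le d+1$, let $X_l$ be the diagonal matrix of the $l$-th coordinates of the points $p_s$. Then $\sum_lX_l^2=I$, and the hypothesis on $K$ says that
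$$
\sum_lX_lGX_l-G\preceq\gamma G .
$$
Multiply by $(I+G)^{-1}$ and take the trace in an eigenbasis of $G$ with eigenvalues $\lambda_a$. The right side is at most $\gamma\delta N$. The left side equals
$$
\sum_{l,a,b}(X_l)_{ab}^2\,\frac{\lambda_b-\lambda_a}{1+\lambda_a}
=\frac12\sum_{l,a,b}(X_l)_{ab}^2\,\frac{(\lambda_a-\lambda_b)^2}{(1+\lambda_a)(1+\lambda_b)} .
$$
This symmetrization is familiar from entropy production formulae for quantum Markov semigroups.

For all $\lambda,\lambda'\ge0$,
$$
(f(\lambda)-f(\lambda'))^2\le\frac{4(\lambda-\lambda')^2}{(1+\lambda)(1+\lambda')}.
$$
This is clear if both numbers lie on the same side of $1$. For $\lambda'\le1<\lambda$ it follows from the case $\lambda=1$, because the right side increases with $\lambda$. Therefore
$$
\sum_{s,s'}\|p_s-p_{s'}\|^2C_{ss'}^2=\sum_l\|X_lC-CX_l\|_F^2=\sum_{l,a,b}(X_l)_{ab}^2\,(f(\lambda_a)-f(\lambda_b))^2\le8\gamma\delta N. \tag{7}
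$$

Restrict the columns of $G-C$ to the rows of the $x_i$. Let $V_\pi$ be the projection of $\mathbb R^N$ onto the orthogonal complement of these restricted columns, so that $\operatorname{tr}V_\pi\ge(1-\delta)N$. The restricted column of $G$ at an atom $y$ is $\sqrt{N\pi(y)}\,\kappa(y)/\tau$. Its image under $V_\pi$ equals that of the corresponding column of $C$. Hence (6) and (7) give
$$
\sum_y\pi(y)D(y)\,\kappa(y)^\top V_\pi\kappa(y)\le\frac{\tau^2}{N}\cdot9\delta N=\frac{36K(1)^2}{\delta}.
$$

The left side is bilinear in $\pi$ and the matrix. The set $\{V:0\preceq V\preceq I,\ \operatorname{tr}V\ge(1-\delta)N\}$ is compact and convex. By the minimax theorem, it contains a $V$ with $D(y)\kappa(y)^\top V\kappa(y)\le36K(1)^2/\delta$ for every $y$. Let $F$ be spanned by the eigenvectors of $V$ with eigenvalue at least $1/2$. Its codimension is at most $2\delta N$, and the projection onto it is at most $2V$. The claim follows by Cauchy–Schwarz. ∎

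### Proof of Theorem 3

Let $\nu$ be the empirical measure of $n$ independent samples from $\mu$. Then $\mathbb E\|\int\varphi\,d(\mu-\nu)\|^2\lesssim1/n$, so (3) gives $\hat e(n,d)\lesssim n^{-1/2}$. This proves the theorem for $n\le d$, where $J(n)\le3$, and for bounded $n$, where $J(n)\le n^2$. We may therefore assume that $n\ge d$ and that $n$ exceeds a large absolute constant.

Put $\delta=\delta_0/5$. In Steps 1 to 4 we fix $X=\{x_1,\dots,x_N\}\subset\mathbb S^d$ with $N\ge N_0$ and $\delta N>1$.

**Step 1: the length scale.** Let $k\ge1$ be minimal with $B(k)\ge\delta N$. Put
$$
m=d+\lceil z\rceil,\qquad q=\max\big(k,\lfloor k^2/(12m)\rfloor\big),\qquad h=q^{-1/2}.
$$
We claim that $B(j)\ge B(k)^2$ for some $j\le60\max(k,k^2/d)$.

- If $k\ge d$, take $j=\lceil30k^2/d\rceil$. Then $B(j)\ge(j/d)^d\ge(2ek/d)^{2d}\ge B(k)^2$.
- If $d/2<k<d$, take $j=30d$ and use the previous case with $B(k)\le B(d)$.
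- If $k\le d/2$, take $j=22k$. Then $B(j)\ge\binom{22k}{2k}\binom d{2k}\ge(5.5\,d/k)^{2k}\ge(2ed/k)^{2k}\ge B(k)^2$.

Hence $q\gtrsim J(\delta N)$, and (4) gives $h\lesssim J(N)^{-1/2}$.

Let $\iota=1$ if $q>k$, and $\iota=0$ otherwise. If $\iota=1$, then $k>12m$ and $q\le k^2/(12m)$. Since $(k/d)^d\le B(k-1)\le N$, we obtain
$$
h^{-d}\le N\,d^{d/2}\qquad\text{if }\iota=1. \tag{8}
$$

**Step 2: the low harmonics.** Put $T_j(t)=t^j$ for $j\ge q$, and $T_j=\sum_{\ell\ge k}c_{j\ell}P_\ell$ for $j<q$. Then $T_j=0$ for $j<k$. If $k\le j<q$, then $\iota=1$, and for $\ell\ge k$ every factor of the product in (F5) is at least $k^2/(6m)\ge2q$. Differentiating the expansion of $t^j$ exactly $m$ times at $t=1$ gives $j^m\ge(2q)^mT_j(1)$. Thus
$$
T_j(1)\le\iota\,(j/2q)^m\le\iota\,2^{-d}(j/q)^{1+z}\qquad(j<q). \tag{9}
$$

Choose features $\psi=(\psi_j)_j$ with $\langle\psi_j(x),\psi_j(y)\rangle=b_jT_j(\langle x,y\rangle)$. By (2) and (9),
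$$
\sum_{j<q}\|\psi_j(y)\|^2\lesssim\iota\,2^{-d}h^z,\qquad\|\psi(y)\|^2\lesssim h^z. \tag{10}
$$
Since $|P_\ell|\le1$, we have $T_j(1)-T_j(t)\le\min(2T_j(1),\,j(1-t))$. Using $\min(a,b)\le a^{1-\alpha}b^\alpha$ and (9), we get
$$
\|\psi(y)-\psi(y')\|^2\lesssim\|y-y'\|^{2\alpha}\sum_jb_j\,j^\alpha\,T_j(1)^{1-\alpha}\lesssim h^z\big(\|y-y'\|/h\big)^{2\alpha}. \tag{11}
$$

**Step 3: the subspace.** Let $F\subset\mathbb R^N$ be the intersection of the following three subspaces.

1. The vectors orthogonal to all polynomials of degree less than $k$, evaluated on $X$. The codimension is at most $2\delta N$. For such $g$ we have $\sum_ig_i=0$ and $\sum_ig_i\|x_i-y\|^z=\langle\sum_ig_i\psi(x_i),\mathsf S\psi(y)\rangle$.
2. The orthogonal complement of the top $\lfloor\delta N\rfloor$ eigenvectors of the Gram matrix of the $\psi(x_i)$. By (10), its trace is $\lesssim Nh^z$, so here $\|\sum_ig_i\psi(x_i)\|\lesssim h^{z/2}\|g\|$.
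3. If $q>z$, the subspace of Theorem 2 for $K(t)=\sum_{j\ge q}b_jt^j$ and $\gamma=(2+z)h^2$. Here $K(1)\lesssim h^z$. The hypothesis holds because (2) gives $b_{j-1}\le(1+\gamma)b_j$ for $j>q$, so that $(1+\gamma-t)K(t)$ has nonnegative coefficients. If $q\le z$, we take all of $\mathbb R^N$.

Thus $F$ has codimension at most $\delta_0N$. Let $\kappa(y)$ now denote the projection of $(\|x_i-y\|^z)_i$ onto $F$, and let $R(y)=1+\operatorname{dist}(y,X)/h$. Then
$$
\|\kappa(y)-\kappa(y')\|\lesssim h^z\big(\|y-y'\|/h\big)^\alpha,\qquad
\|\kappa(y)\|^2\lesssim h^{2z}\big(R(y)^{-2}+\iota\,2^{-d}\big). \tag{12}
$$
The first bound follows from items 1 and 2 and (11). For the second, if $q>z$, bound the terms $j\ge q$ by item 3 and the terms $j<q$ by item 2 and (10). If $q\le z$, then $R(y)\lesssim1$, and item 2 and (10) suffice.

**Step 4: a partial coloring.** Let $s_1,\dots,s_N\in[0,1]$ and $H=\{g:(s_ig_i)_i\in F\}$. This subspace has codimension at most $\delta_0N$. For a standard Gaussian vector $g$ in $H$, put
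$$
Z_y=\sum_is_ig_i\|x_i-y\|^z=\sum_is_ig_i\,\kappa(y)_i .
$$
The standard deviations of $Z$ and of its increments are bounded by the norms in (12).

Let $Y$ be a maximal $h$-separated subset of $\mathbb S^d$. The caps of radius $h$ around its points cover the sphere. By (F4) and (12), the maximum of $|Z|$ on any such cap has mean $\lesssim\sqrt d\,h^z$. On the cap around $y$ we have $R\ge R(y)/2$. By (F3), for large $A$ the probability $p_y$ that this maximum exceeds $A\sqrt d\,h^z$ satisfies
$$
p_y\le\exp(-cA^2d\,R(y)^2)+\iota\exp(-cA^2d\,2^d),
$$
where $c>0$ depends only on $z$.

By comparing volumes, at most $N(2r+1)^{d+1}$ points of $Y$ have $R(y)<r+1$. Comparing with the shell of width $h$ around the sphere gives $|Y|\le2(d+1)(3/h)^d\le(12/h)^d$. With (8), we obtain
$$
\sum_{y\in Y}p_y\le N\sum_{r\ge1}(2r+1)^{d+1}e^{-cA^2dr^2}+N(12\sqrt d)^de^{-cA^2d2^d}.
$$
For a large $A$ depending only on $z$, this is at most $\delta_0N/2$ and every $p_y$ is at most $1/2$.

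By (F2), the set of $g\in H$ with $\max_y|Z_y|\le A\sqrt d\,h^z$ has measure at least $\prod_y(1-p_y)\ge e^{-\delta_0N}$. Apply (F1) and change the sign of the resulting point if necessary. We obtain $\chi\in[-1,1]^N$ with at least $\delta_0N/2$ coordinates equal to $-1$ and
$$
\sum_is_i\chi_i=0,\qquad\max_y\Big|\sum_is_i\chi_i\|x_i-y\|^z\Big|\lesssim\sqrt d\,J(N)^{-z/2}. \tag{13}
$$

**Step 5: iteration.** Suppose the current probability measure has $n'>n$ atoms. Let $x_1,\dots,x_N$ be the atoms with mass $w_i\le2/n'$, so that $N\ge n'/2$. Apply (13) with $s_i=n'w_i/2$, and replace $w_i$ by $w_i(1+\chi_i)$. The result is a probability measure with at most $(1-\delta_0/4)n'$ atoms. By (4), the function $U$ changes by $\lesssim\sqrt d\,J(n)^{-z/2}/n'$ everywhere. Repeat until at most $n$ atoms remain. The values $n'$ decrease geometrically and exceed $n$, so the sum of their reciprocals is $O(1/n)$. ∎

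### Proof of Theorem 4

A lower bound for a lower-dimensional sphere also holds for $\mathbb S^d$. Since $J(n,d)\le3$ for $n\le d$, the case $n<d$ follows from the case $n=d$. So let $n\ge d$.

We choose small constants $\eta,\delta,\beta\in(0,1)$ in this order, depending only on $z$. Until a constant has been fixed, implicit constants do not depend on it. Put
$$
m=\lceil n/(\beta d)\rceil,\qquad N=md,\qquad J=J(N,d),\qquad\theta=\sqrt{\eta/J},\qquad\sigma=\sqrt d\,\theta^z .
$$
Then $n/\beta\le N\le2n/\beta$.

**Step 1: finite differences.** Let $M$ be the least odd integer above $z$. Define real coefficients $c_r$ by $\sum_rc_re^{\mathrm ir\xi}=(e^{\mathrm i\xi}-e^{-\mathrm i\xi})^M$. Exactly $M+1$ of them are nonzero, $c_{-r}=-c_r$, and $\sum_r|c_r|=2^M$.

For $i\le m$, take an orthonormal basis $(u_i,u_{i1},\dots,u_{id})$ of $\mathbb R^{d+1}$, to be chosen in Step 2. For a unit vector $v\in\mathbb R^d$, let $D_{i,v}$ be the signed measure that places mass $c_r$ at the point
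$$
\cos(r\theta)\,u_i+\sin(r\theta)\sum_av_au_{ia}
$$
for each $r$. Then $D_{i,-v}=-D_{i,v}$. Put $\Phi_i(v)=\int\varphi\,dD_{i,v}$. The $j$-th components of $\Phi_i(v)$ and $\Phi_i(v')$ have inner product $b_j\omega_j(\langle v,v'\rangle)$, where
$$
\omega_j(s)=\sum_{l=0}^j\binom jl s^l\Big(\sum_rc_r\cos^{j-l}(r\theta)\sin^l(r\theta)\Big)^2 .
$$
This polynomial is odd and has nonnegative coefficients.

Let $W_j$ be a sum of $j$ independent signs, so that $\cos^j\xi=\mathbb Ee^{\mathrm i\xi W_j}$. Then
$$
\omega_j(1)=\sum_{r,r'}c_rc_{r'}\cos^j((r-r')\theta)=\mathbb E\,(2\sin\theta W_j)^{2M}\lesssim\min\big(1,(j\theta^2)^M\big). \tag{14}
$$
For unit vectors, $\|x^{\otimes j}-x'^{\otimes j}\|^2\le j\|x-x'\|^2$. So the $j$-th component of $\Phi_i(v)-\Phi_i(v')$ has squared norm $\lesssim b_j\min(\omega_j(1),\,j\theta^2\|v-v'\|^2)$. Summing over $j$, with the interpolation used for (11), gives
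$$
\|\Phi_i(v)\|^2\lesssim\theta^z,\qquad\|\Phi_i(v)-\Phi_i(v')\|^2\lesssim\theta^z\|v-v'\|^{2\alpha}. \tag{15}
$$

We next show that, for small enough $\eta$,
$$
\Lambda:=\varsigma\sum_ja_j\,\omega_j(1/\sqrt d)\gtrsim\theta^z/\sqrt d. \tag{16}
$$
Only terms with $j\le z/2$ can be negative. As $\omega_j(1/\sqrt d)\le\omega_j(1)/\sqrt d$, they contribute $O(\theta^{2M}/\sqrt d)$.

For the other terms we keep only the linear coefficient of $\omega_j$. Since $j\cos^{j-1}\xi\sin\xi=\mathbb E[W_j\sin(\xi W_j)]$, this coefficient equals
$$
\frac{4^M}{j}\Big(\mathbb E\big[W_j\sin^M(\theta W_j)\big]\Big)^2 .
$$
We have $x\sin^Mx\ge x^{M+1}-Mx^{M+3}/6$ for real $x$. Moreover, $\mathbb EW_j^{M+1}\ge j^{(M+1)/2}$ and $\mathbb EW_j^{M+3}\lesssim j^{(M+3)/2}$. So the coefficient is $\gtrsim(j\theta^2)^M$ whenever $j\theta^2\le\lambda_0$, for a constant $\lambda_0>0$. The terms with $\lambda_0/2\le j\theta^2\le\lambda_0$ therefore contribute $\gtrsim\theta^z/\sqrt d$. Since $\theta^2\le\eta$ and $2M>z$, this proves (16).

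**Step 2: choice of the frames.** Let $\Phi_{ia}=\Phi_i(e_a)$, where $e_1,\dots,e_d$ is the standard basis. Let $G$ be the $N\times N$ Gram matrix of these vectors. Write $G=G'+G''$ for the contributions of the components $j<J$ and $j\ge J$. By (14),
$$
\operatorname{tr}G'\lesssim N\theta^z\eta^{M-z/2}.
$$

Choose the frames independently and uniformly at random. The inner product $t$ of two independent uniform points of $\mathbb S^d$ satisfies
$$
\mathbb E\,t^{2J}=\prod_{l=1}^{J}\Big(1+\frac d{2l-1}\Big)^{-1}\le\prod_{l=1}^J\Big(1+\frac dl\Big)^{-1/2}=B(J)^{-1/2}\le\frac1N .
$$
Since $\sum_{j\ge J}b_j|t|^j\lesssim J^{-z/2}|t|^J$, each entry of $G''$ between different frames has second moment $\lesssim J^{-z}/N$. Within a frame, the off-diagonal entries vanish because $\omega_j(0)=0$, and the diagonal entries are $\lesssim J^{-z/2}$. We can therefore fix frames with $\|G''\|_F^2\lesssim NJ^{-z}$.

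Let $\Pi$ project onto the top $\lfloor\delta N\rfloor$ eigenvectors of $G$, and let $Q=I-\Pi$. Then
$$
\|QGQ\|_{\mathrm{op}}\lesssim\theta^z/\delta,\qquad
\operatorname{tr}(\Pi G)\le\operatorname{tr}G'+\sqrt{\delta N}\,\|G''\|_F\lesssim N\theta^z\zeta, \tag{17}
$$
where $\zeta=\eta^{M-z/2}+\sqrt\delta\,\eta^{-z/2}$.

**Step 3: the family of instances.** For $g\in\{\pm1\}^N$ with blocks $g_i\in\{\pm1\}^d$, put
$$
\rho_g=\varsigma\sum_{i,a}(Qg)_{ia}D_{i,e_a},\qquad U_g=U_{\rho_g}.
$$
For a continuous function $f$ on the sphere, the functions $f_i(v)=\int f\,dD_{i,v}$ are odd. Define
$$
T(f,g)=\frac1m\sum_if_i\big(g_i/\sqrt d\big),\qquad
|f|_0=\frac1m\sum_i\sup_v|f_i(v)|,\qquad
|f|_1^2=\frac1m\sum_i\sup_{v\ne v'}\frac{|f_i(v)-f_i(v')|^2}{\|v-v'\|^\alpha}.
$$
By oddness, $|T(f,g)|\le|f|_0\le|f|_1$. We also have $|f|_0\le2^M\|f\|_\infty$.

Let $g$ be uniform, and put $V_g=\sum_i\Phi_i(g_i/\sqrt d)$. By (3),
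$$
m\,T(U_g,g)=\varsigma\Big\langle\sum_{i,a}g_{ia}\Phi_{ia},\,\mathsf SV_g\Big\rangle-\varsigma\Big\langle\sum_{i,a}(\Pi g)_{ia}\Phi_{ia},\,\mathsf SV_g\Big\rangle .
$$
The first term has mean $N\Lambda\gtrsim m\sigma$, because the blocks are independent and each $\omega_j$ is odd. The summands of $V_g$ are independent and centered, so $\mathbb E\|V_g\|^2\lesssim m\theta^z$. By Cauchy–Schwarz and (17), the second term has mean absolute value
$$
\lesssim\sqrt{N\theta^z\zeta\cdot m\theta^z}=m\sigma\sqrt\zeta .
$$
We now fix $\eta$, and then $\delta$, so that $\zeta$ is small enough. This gives $\mathbb E\,T(U_g,g)\ge16\tau\sigma$ for a constant $\tau>0$.

Each $(U_g)_i(v)$ is linear in $g$. By (15) and (17), its coefficient vectors at $v$ and $v'$ are at distance $\lesssim\theta^z\|v-v'\|^\alpha$. So (F4) gives $\mathbb E|U_g|_1^2\lesssim\sigma^2$, and hence also $\mathbb E\,T(U_g,g)^2\lesssim\sigma^2$. By the Paley–Zygmund and Markov inequalities, there are constants $p_0,C_0>0$ such that
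$$
\mathcal G=\big\{g:\ T(U_g,g)\ge8\tau\sigma,\ \ |U_g|_1\le C_0\sigma\big\}
$$
has density at least $p_0$. None of $\tau$, $p_0$ and $C_0$ depends on $\beta$.

**Step 4: counting.** Suppose that $\hat e(n,d)<\tau\sigma/(4^MN)$, with negative weights allowed. All $\rho_g$ are supported on one set $X$ of at most $(M+1)N$ points. Their total variation is at most $2^M\|Qg\|_1\le2^MN$. Approximate the positive and negative parts of $\rho_g$ separately. This gives a function $\tilde U_g$ in the span of at most $2n$ of the functions $\|x-\cdot\|^z$, $x\in X$, with $|U_g-\tilde U_g|_0\le\tau\sigma$.

There are at most $(e(M+1)N/2n)^{2n}$ such spans. For $g\in\mathcal G$ we have $|\tilde U_g|_0\le(C_0+\tau)\sigma$. In a seminormed space of dimension at most $2n$, a ball of this radius is covered by $(3+2C_0/\tau)^{2n}$ balls of radius $\tau\sigma$. Thus $\mathcal G$ splits into at most $(C_1N/n)^{2n}$ classes, with $C_1$ independent of $\beta$, such that $|U_g-U_{g'}|_0\le4\tau\sigma$ within each class.

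Let $\mathcal G'$ be a largest class and $p$ its density. Since $1\le n\le\beta N$, for small $\beta$ we have
$$
\frac{\log(1/p)}N\le\beta':=\beta\log(1/p_0)+2\beta\log(C_1/\beta).
$$
Fix $g_0\in\mathcal G'$ and put $f=U_{g_0}$. Then $|f|_1\le C_0\sigma$, and $T(f,g)\ge4\tau\sigma$ for every $g\in\mathcal G'$.

Apply (F3) to $\mathcal G'$ and $-\mathcal G'$. There are $g,g'\in\mathcal G'$ such that $g$ and $-g'$ differ in at most $\sqrt{2\beta'}\,N$ coordinates. For $v_i=g_i/\sqrt d$ and $v_i'=g'_i/\sqrt d$, this means $\frac1m\sum_i\|v_i+v'_i\|^2\le4\sqrt{2\beta'}$. Oddness, Cauchy–Schwarz and Jensen's inequality now give
$$
8\tau\sigma\le T(f,g)+T(f,g')=\frac1m\sum_i\big(f_i(v_i)-f_i(-v_i')\big)
\le|f|_1\Big(\frac1m\sum_i\|v_i+v_i'\|^\alpha\Big)^{1/2}\le C_0\sigma\big(4\sqrt{2\beta'}\big)^{\alpha/4}.
$$
Since $\beta'\to0$ as $\beta\to0$, this is false for a small enough constant $\beta$. We conclude, using $N\le2n/\beta$ and (4), that
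$$
\hat e(n,d)\ge\frac{\tau\sigma}{4^MN}\gtrsim\frac{\sqrt d}{n\,J(n,d)^{z/2}}. \qquad ∎
$$
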